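# On dependency models whose total sensitivity indices all vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent inputs, the total sensitivity indices of a non-constant model sum to at least one. For dependent inputs, the total index of each input is computed from a dependency model, which requires an ordering of the other inputs. We determine, in every dimension, the choices of orderings for which a non-constant model always has a positive total index. They are exactly the nested choices, such as moving each input to the front of one fixed list. For every other choice, including the customary cyclic one, we construct a smooth positive density and a convex event whose total indices are all zero. We also prove an Efron–Stein inequality for arbitrary orderings when the copula density has a bounded logarithmic gradient, and show that no Hölder bound can replace this condition.

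## 1. Introduction

Total sensitivity indices [1] are used to decide which inputs of a model may be discarded. For independent inputs they sum to at least one, by the Efron–Stein inequality [2] (see also [3, Theorem 1]). Screening therefore cannot discard every input of a non-constant model.

Two total indices are in use for dependent inputs. The index of [4] conditions on all the other inputs, and it can be smaller than the first-order index. The full total index of [5] avoids this by applying the Rosenblatt transform [6]. It was developed through dependency models (DMs) in [7], and Lamboni [8] extended it to every subset of inputs. This second index is our subject.

With three inputs, one writes the output in terms of independent variables in three ways,
$$
g_1(X_1,Z_2,Z_3),\qquad g_2(X_2,Z_3',Z_1'),\qquad g_3(X_3,Z_1'',Z_2''),
$$
and reads the total index of $X_j$ from $g_j$. Such cyclic orderings are used in [5, 9] and in the examples of [8]. The three indices come from three different functions, so the Efron–Stein inequality does not apply to them. *Can they all be zero when the output is not constant?*

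It is known that the values of the indices depend on the orderings [9, 10]. In [8], the orderings are selected so as to cover all subsets with few representations. To our knowledge, neither the question above nor the effect of this selection on its answer has been studied.

Our main result is a complete classification. The indices cannot all vanish if the orderings are nested, and they can for every other choice. For $d\ge3$, neither the cyclic orderings nor the first $d$ orderings selected by Algorithm 1 of [8] are nested. Our second result is an Efron–Stein inequality for all orderings, under a condition on the copula that is sharp on the Hölder scale.

Section 2 sets up the indices and the orderings. Section 3 contains the classification and Section 4 the inequality. Examples are given in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

## General notation

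Let $[d]=\{1,\dots,d\}$. For $u\subseteq[d]$, we split $x$ as $(x_u,x_{\sim u})$ and put $\partial_u=\prod_{i\in u}\partial/\partial x_i$. For an integrable function $p$, possibly signed, $p_u=\int p\,dx_{\sim u}$ is its marginal. The symbols $\mathbb E$, $\mathbb V$ and $\preceq$ denote expectation, covariance and the Loewner order. We write $a\asymp b$ when $a/b$ lies between two positive constants. Smooth means $C^\infty$.

## 2. Dependency models and schemes of orderings

This section recalls the indices of [8] and describes the possible choices of orderings. For an ordering $w=(w_1,\dots,w_d)$ of $[d]$, the Rosenblatt map is
$$
R_w(x)=\big(F_{w_1}(x_{w_1}),\ F_{w_2|w_1}(x_{w_2}|x_{w_1}),\ \dots,\ F_{w_d|w_1,\dots,w_{d-1}}(x_{w_d}|x_{\sim w_d})\big).
$$
The component of $R_w(X)$ attached to input $i$ is its *innovation* $Z_i^w$. The innovations are independent and uniform, and $R_w^{-1}$ gives the DM associated with $w$. We assume the following.

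**(A1)** The density of $X$ is positive on an open convex set $\mathcal X$ and zero elsewhere. Every $R_w$ is a $C^1$ diffeomorphism from $\mathcal X$ onto $(0,1)^d$.

**(A2)** The scalar or vector output $f(X)$ is square integrable, and $\Sigma=\mathbb V[f(X)]\ne0$.

For example, (A1) holds for non-degenerate Gaussian, Student and Dirichlet distributions.

A *prefix* of $w$ is a set $u=\{w_1,\dots,w_m\}$. Its total-effect covariance is
$$
\Sigma^{tot}_{u,w}=\mathbb E\,\mathbb V\big[f(X)\mid Z^w_{\sim u}\big].
$$
The total indices of the first and second type in [8] are $\operatorname{Tr}\Sigma^{tot}_{u,w}/\operatorname{Tr}\Sigma$ and $\|\Sigma^{tot}_{u,w}\|_F/\|\Sigma\|_F$. Our results hold for both, and $T_u^w$ denotes either. Thus
$$
T_u^w=0\iff f(X)\text{ is almost surely a function of }Z^w_{\sim u}.\tag{1}
$$

**Definition 1.** A *scheme* is a family of orderings $w^1,\dots,w^d$ such that $w^j$ begins with $j$. Its total indices are $T_j=T^{w^j}_{\{j\}}$, with covariances $\Sigma_j^{tot}$. The scheme is *faithful* if $\max_jT_j>0$ for all $X$ and $f$ satisfying (A1)–(A2).

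**Definition 2.** A scheme is *nested* if the inputs can be relabelled so that, for every $j$,
$$
w^j=(j,\ \text{some ordering of }[j-1],\ j+1,\dots,d).\tag{2}
$$

The move-to-front scheme $w^j=(j,1,\dots,j-1,j+1,\dots,d)$ is nested.

A scheme induces a scheme on each $S\subseteq[d]$, by deleting the entries outside $S$. We call $k\in S$ *terminal in $S$* if it is last in the induced ordering of every $j\in S\setminus\{k\}$.

**Lemma 1.** *If a scheme is not nested, some set of three or four inputs has no terminal element.*

*Proof.* See Appendix A. □

## 3. Faithful schemes

This section shows that a scheme is faithful exactly when it is nested.

### 3.1. Combining vanishing indices

Two vanishing indices can be combined when their orderings end in the same way.

**Lemma 2.** *Assume (A1)–(A2), and let $j\notin u$. Let $w$ list $u$ and then $j$, and let $w'$ list $j$ and then $u$. Suppose that both list the remaining inputs afterwards, in the same order. If $T^w_u=T^{w'}_{\{j\}}=0$, then $T^w_{u\cup\{j\}}=0$.*

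*Proof.* See Appendix B. □

### 3.2. Events with vanishing total indices

The proof of Lemma 2 rests on the fact that the region below a conditional quantile of $X_j$ is never independent of $X_j$. When no input is terminal, a tube around a subspace of codimension two escapes this obstruction.

**Proposition 1.** *Let $d\in\{3,4\}$. Suppose that $[d]$ has no terminal element and, if $d=4$, that every triple has one. There are a positive Schwartz probability density on $\mathbb R^d$ and a linear surjection $N:\mathbb R^d\to\mathbb R^2$ such that*
$$
f(x)=\mathbf 1\{\|Nx\|<1\}
$$
*has $T_1=\dots=T_d=0$.*

*Proof.* See Appendix C. □

### 3.3. The classification

**Theorem 1.** *A scheme is faithful if and only if it is nested. More precisely:*

*(i) Assume (A1)–(A2) and (2), and let $w=(1,\dots,d)$. For every $k\le d$,*
$$
T_1=\dots=T_k=0\iff T^w_{[k]}=0 .
$$

*(ii) If the scheme is not nested, there are a positive Schwartz density on $\mathbb R^d$ and a convex set $\Omega$ with smooth boundary such that $0<\mathbb P(X\in\Omega)<1$ and all the total indices of $\mathbf 1_\Omega$ are zero.*

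*Proof.* (i) Since $w^1=w$, the direct implication follows from Lemma 2 by induction on $k$. Conversely, for $j\le k$, the orderings $w^j$ and $w$ give the same innovations to the inputs $k+1,\dots,d$, and (1) applies. Since $T^w_{[d]}=1$, nested schemes are faithful.

(ii) Take a smallest set $S$ with $|S|\ge3$ and no terminal element. By Lemma 1, Proposition 1 applies to $X_S$. Let the other inputs be standard normal, independent of each other and of $X_S$. For $j\in S$, the innovations of the inputs in $S$ are unchanged, so $T_j=0$. For $j\notin S$, the vector $Z^{w^j}_{\sim j}$ determines $X_S$, so again $T_j=0$. A positive Schwartz density has smooth positive marginals, and hence satisfies (A1). □

**Corollary 1.** *Let $d\ge3$.*

*(i) Exactly $\frac{d!}{2}\prod_{j=1}^{d-1}j!$ of the $((d-1)!)^d$ schemes are faithful.*

*(ii) A scheme with pairwise distinct last entries is not faithful. This covers the cyclic scheme and the first $d$ orderings selected by Algorithm 1 of [8].*

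*Proof.* A set of three or more inputs has at most one terminal element. So the labelling in (2) is unique up to exchanging $1$ and $2$, and each $w^j$ can then be chosen in $(j-1)!$ ways. For (ii), note that $d-1$ orderings of a nested scheme have the same last entry. □

Theorem 1(i) concerns initial segments of the inputs. No scheme extends it to all subsets.

**Corollary 2.** *For every scheme with $d\ge3$, there are two inputs $i,j$, a positive Schwartz density and a model such that $T_i=T_j=0$, while the first-order index of $(X_i,X_j)$ is positive.*

*Proof.* Two of the three orderings induced on $\{1,2,3\}$, say those of $i$ and $j$, have the same parity. They therefore belong to one cyclic scheme. Apply Proposition 1 to that scheme, and make the other inputs independent as above. The probability $\mathbb P(\|NX\|<1\mid X_i,X_j)$ is positive exactly on a strip (see C.1), so it is not constant. □

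## 4. An Efron–Stein inequality

This section shows that the failure in Theorem 1(ii) depends on the tails of the inputs. If the copula density is positive and regular up to the boundary, every scheme satisfies a quantitative bound.

**Theorem 2.** *Let $d\ge2$.*

*(i) For each $\lambda\ge0$ there is $\gamma(d,\lambda)>0$ with the following property. Assume (A1)–(A2), and suppose that the copula density $c$ is positive and $C^1$ on $[0,1]^d$, with $|\partial_i\log c|\le\lambda$ for all $i$. Then every scheme satisfies*
$$
\gamma(d,\lambda)\,\Sigma\preceq\sum_{j=1}^d\Sigma_j^{tot},\qquad \sum_{j=1}^dT_j\ge\gamma(d,\lambda).
$$

*(ii) For all $\alpha\in(0,1)$ and $\varepsilon>0$, there are a smooth positive copula density with $\|c-1\|_{C^\alpha([0,1]^d)}<\varepsilon$ and a smooth non-constant model such that $\sum_jT_j<\varepsilon$ for every scheme.*

*Proof.* See Appendix D for (i) and Section 5.2 for (ii). □

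## 5. Analytical examples

### 5.1. A threshold on the sample variance ($d=3$)

Six of the eight schemes on three inputs are faithful. The other two are the cyclic ones. For $d=3$, Appendix C allows any $N$ with pairwise non-parallel columns. We may thus take
$$
f(x)=\mathbf 1\Big\{\sum_{i=1}^3(x_i-\bar x)^2<1\Big\},\qquad \bar x=\frac{x_1+x_2+x_3}{3}.
$$
Under a suitable smooth positive density, the orderings $(1,2,3)$, $(2,3,1)$, $(3,1,2)$ give $T_1=T_2=T_3=0$. Replacing $(2,3,1)$ by $(2,1,3)$ makes the scheme nested, so $T_2$ becomes positive. The number of representations is unchanged.

### 5.2. An oscillating model with nearly independent inputs

Fix a small $\eta>0$. Let $A$ be smooth and $1$-periodic, with $A(s)=s^2/2$ for $|s|\le1/2-\eta$. Let $\chi$ be smooth, equal to $1$ on $[\eta,1-\eta]$, and zero at $0$ and $1$. For an integer $m$, put
$$
H_m(x_1,x_2)=x_1x_2+m^{-2}\big[A(mx_1)\chi(x_2)+\chi(x_1)A(mx_2)\big].
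$$
This function has the boundary values of a copula, and
$$
c=\partial_1\partial_2H_m=1+m^{-1}\big[A'(mx_1)\chi'(x_2)+\chi'(x_1)A'(mx_2)\big].
$$
Hence $\|c-1\|_{C^\alpha}=O(m^{\alpha-1})$, and $c$ is a positive copula density for large $m$. Let $(X_1,X_2)$ have density $c$, let any further inputs be independent and uniform, and take
$$
f(x)=\cos\big(2\pi m(x_1+x_2)\big).
$$

In any ordering that begins with $1$, the innovation of $X_2$ is $Z_2=\partial_1H_m(X_1,X_2)$. Outside an event of probability at most $6\eta$,
$$
mZ_2=mX_2+A'(mX_1)\equiv m(X_1+X_2)\pmod 1 .
$$
Therefore $\Sigma_1^{tot}\le\mathbb E[(f(X)-\cos2\pi mZ_2)^2]\le24\eta$. The same bound holds for $\Sigma_2^{tot}$, and $\Sigma_j^{tot}=0$ for $j\ge3$. Since $\Sigma\to1/2$, we obtain $\sum_jT_j\le100\eta$ for large $m$. This proves Theorem 2(ii). Under exact independence, the same model has $T_1=T_2=1$.

## 6. Conclusion

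The total indices of single inputs detect every non-constant model, under every regular distribution, exactly when the orderings are nested. Nested orderings share prefixes, which a selection aimed at few representations tries to avoid. For screening single inputs, the move-to-front scheme uses as many representations as the cyclic one and has the guarantee of Theorem 1(i).

The models in Theorem 1(ii) are indicators, as in reliability analysis [10]. Approximating them in $L^2$ gives smooth models with arbitrarily small total indices. We do not know whether the indices of a continuous model can all be exactly zero, and we have not tried to optimize $\gamma(d,\lambda)$.

## Appendix A. Proof of Lemma 1

Suppose that every set of at least three inputs has a terminal element. Give the label $d$ to the terminal element of $[d]$, the label $d-1$ to that of the remaining set, and so on. Label the last two inputs arbitrarily. For $j<k$, the input $k$ then follows all of $[k-1]$ in $w^j$, which gives (2).

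A scheme that is not nested thus has a smallest set $S$ with $|S|\ge3$ and no terminal element. Let $\ell(j)$ be the last entry of the induced ordering of $j\in S$, and consider the pairs $\{j,\ell(j)\}$.

If two of these pairs are disjoint, their union has no terminal element, since such an element would lie in both. Then $|S|=4$ by minimality. Otherwise any two pairs meet. They have no common element, since it would be terminal in $S$. So they are the sides of a triangle, and as they cover $S$, we get $|S|=3$. □

## Appendix B. Proof of Lemma 2

We may take $f$ scalar. Write $Z=Z^w$ and $Z'=Z^{w'}$, and let $v$ be the set of remaining inputs. The vector $Z_v=Z'_v$ is independent of $X_{u\cup\{j\}}$. By (1), $f(X)$ is a function of $(Z_j,Z_v)$ and also of $(Z'_u,Z_v)$. For almost every fixed value of $Z_v$, we thus have an almost sure identity
$$
h(Z_j)=\tilde h(Z'_u).
$$
It suffices to show that $h$ is almost everywhere constant.

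By (A1), $Z_j=G(Z'_j,Z'_u)$ with $G$ of class $C^1$. For almost every $z$, we have $h(G(t,z))=\tilde h(z)$ for almost every $t$. A $C^1$ function of one variable maps null sets to null sets. So, for almost every $z$, the function $h$ is almost everywhere constant on the interval $I(z)=G((0,1),z)$.

Fix $a\in(0,1)$, and suppose that $a$ is interior to $I(z)$ only for a null set of $z$. Since $\mathbb P(Z_j=a)=0$, the event $\{Z_j<a\}$ is then almost surely determined by $Z'_u$. It is therefore independent of $X_j$.

However, $X_j$ is a strictly increasing function of $Z_j$ for fixed $X_u$, and $Z_j$ is independent of $X_u$. Hence
$$
\mathbb E[\arctan X_j\mid Z_j<a]<\mathbb E[\arctan X_j\mid Z_j>a],
$$
a contradiction. So $h$ is almost everywhere constant near each point of $(0,1)$, and thus on $(0,1)$. □

## Appendix C. Proof of Proposition 1

We start from a density $\mu$ on the tube $\Omega=\{\|Nx\|<1\}$. We then add mass outside the tube so that, on $\Omega$, the new innovations are functions of those of $\mu$.

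### C.1. Choice of the tube

Let $\ell(j)$ be the last entry of $w^j$, and let $\Lambda$ be the range of $\ell$. Each $k\in\Lambda$ has at most $d-2$ preimages. Call $k$ *shared* if it has two, and in that case put $B_k=\ell^{-1}(k)$. Otherwise, let $B_k$ consist of the first $d-2$ entries of the only ordering that ends with $k$.

Write $n=Nx=\sum_ix_iv_i$ with $v_i\in\mathbb R^2$, and let $L=\ker N$. A set $J$ is *free* if the coordinates $x_J$ are linearly independent on $L$, or equivalently if the $v_i$ with $i\notin J$ span $\mathbb R^2$. A free set of size $d-2$ is a *basis*, and $(x_J,n)$ is then a system of coordinates on $\mathbb R^d$. Let $U_j$ be the longest free prefix of $w^j$, and let $\mathcal J$ be the family of all subsets of the sets $U_j$.

We choose $N$ and a basis $B$, with $y=x_B$, so that the following hold.

- **(G1)** The $v_k$, $k\in\Lambda$, are pairwise non-parallel, and each $B_k$ is a basis.
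- **(G2)** If a symmetric bilinear form $Q$ satisfies $Q(v_a,v_b)=0$ for all pairs $\{a,b\}\notin\mathcal J$, then $Q(n,n)$ is a multiple of $n_1n_2$.
- **(G3)** If $d=4$, each coordinate restricted to $L$ has the form $x_i=c_1y_1+c_2y_2$ with $|c_1|\ne|c_2|$.

*Case (a): at most one value is shared.* Take all the $v_i$ pairwise non-parallel, so that the free sets are those of size at most $d-2$. Let $B=B_k$ if some $k$ is shared, and let $B$ be any basis otherwise. Three mutually $Q$-orthogonal vectors $v_i$ force $Q=0$, which gives (G2) for $d=3$.

For $d=4$, the pairs $U_j$ form a graph without triangles. Indeed, a triangle would come from orderings beginning with $(a,b)$, $(b,c)$ and $(c,a)$, and $\{a,b,c\}$ would have no terminal element. The graph is thus contained in a star or in a four-cycle. For a star, $Q=0$ as before. For a four-cycle, give the ends of one missing diagonal the vectors $(1,\pm1)$, and those of the other $(1,\pm2)$. Then $Q_{11}=Q_{22}$ and $Q_{11}=4Q_{22}$, which gives (G2). Multiplying one $v_b$, $b\in B$, by a generic scalar gives (G3).

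*Case (b): two values are shared.* After relabelling, $\ell(1)=\ell(4)=2$ and $\ell(2)=\ell(3)=4$. Take $Nx=(x_2-x_1,\,x_4-x_3)$ and $B=\{1,3\}$. Conditions (G1) and (G3) are immediate. Condition (G2) holds because $\{1,2\}$ and $\{3,4\}$ are not free.

For $k\in\Lambda$, the linear form $h_k=\det(v_k,n)/\|v_k\|$ does not involve $x_k$. The projection of $\Omega$ along the $k$th axis is the *slab* $\{|h_k|<1\}$. Put
$$
\sigma_k=\operatorname{sign}(h_k)\mathbf 1\{|h_k|\ge1\},\qquad\sigma_0=1,\qquad\Lambda_0=\Lambda\cup\{0\}.
$$

In the $n$-plane, the slabs leave $2|\Lambda|$ sectors. Choose a smooth compactly supported probability density $\psi$ on that plane, even in each coordinate and zero on the slabs. We require it to be positive on a compact set $K$ with interior points in every sector. Neighbouring sectors differ in one sign, so the $\sigma_k$, $k\in\Lambda_0$, are linearly independent on the interior of $K$. Hence there are smooth functions $\phi_k$, supported in $K$, with $\int\sigma_k\phi_{k'}\,dn=\mathbf 1\{k=k'\}$.

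Let $\beta$ be a smooth compactly supported probability density on $\mathbb R$. For $\delta\in(0,1]$, to be fixed in C.3, put
$$
M_0(t)=\frac{\delta}{\pi\cosh\delta t},\qquad M=M_0*\beta,\qquad W(x)=e^{-\delta\|y\|_1}.
$$
For vector arguments, $\beta$, $M_0$ and $M$ denote products over the coordinates. Let $\mathcal S$ be the space of smooth functions whose derivatives of every order, including order zero, are $O(We^{-\|n\|^2})$. These are Schwartz functions.

Let $\mu$ be the density under which $y$ has density $M$ and $n$ is independent of $y$ and uniform on the unit disc.

### C.2. Prescribing marginals

We use signed perturbations with vanishing marginals, a classical device (see [11]). Let $\mathcal P$ be the span of the polynomials of degree at most two in $x_J$, for $J\in\mathcal J$. Let $\mathcal R$ be the space of smooth functions that have compact support in $N^{-1}(K)$ and zero integral along every translate of $L$.

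**Lemma 3.** *For $k\in\Lambda_0$, let $e_k$ be a finite sum of products of a function in $\mathcal S$ and a bounded measurable function of $n$.*

*(i) There is $r\in\mathcal S$, supported in $N^{-1}(K)$, with $(\sigma_kr)_J=(e_k)_J$ for all $k\in\Lambda_0$ and $J\in\mathcal J$.*

*(ii) Suppose that each $e_k$ has compact support and is orthogonal to the members of $\mathcal P$ that depend only on $n$. Then one can take $r\in\mathcal R$, by a construction that does not involve $\delta$.*

*Proof.* (i) Complete each $J\in\mathcal J$ to a basis $J\cup J'$ as follows. Take $J'=B$ if $J=\emptyset$, and $J'=\emptyset$ if $J$ is a basis. Otherwise $d=4$ and $J=\{i\}$, and we take for $x_{J'}$ the coordinate of $y$ with the smaller coefficient, in absolute value, in (G3).

Let $W_J(x_J)$ be the value of $W$ at the point with $x_{J'}=0$ and $n=0$. By (G3), there are $c,C>0$ with
$$
W\le W_J\exp(-c\|x_{J'}\|+C\|n\|).
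$$
Also $W\asymp W_J$ when $x_{J'}$ and $n$ are bounded. Integrating in the coordinates $(x_{J'},n)$ shows that $(e_k)_J$ is smooth, with all derivatives $O(W_J)$.

Treat the sets $J$ in order of increasing size. Suppose that the marginals of the $e_k$ vanish on all sets already treated. Define
$$
g_k(x_J)=\int_{t\le x_J}(e_k)_J(t)\,dt,
$$
with $g_k=\int e_k$ when $J=\emptyset$. The lower marginals vanish, so $g_k$ is also, up to sign, the integral over any other orthant with vertex $x_J$.

The function $W_J$ is a minimum of finitely many functions $e^{-\theta}$, with $\theta$ linear in $x_J$. By (G3), no coefficient of any $\theta$ is zero. At a given point, take the minimizing $\theta$ and integrate over the orthant on which it increases. This gives $g_k=O(W_J)$. The same argument applies to each derivative of $g_k$.

Let $\kappa$ be the absolute Jacobian determinant of $x\mapsto(x_J,x_{J'},n)$, and set
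$$
r_J=\partial_J\Big[\kappa\,\beta(x_{J'})\sum_{k\in\Lambda_0}g_k(x_J)\phi_k(Nx)\Big]\in\mathcal S.\tag{3}
$$
Each $\sigma_k$ is locally constant near $K$, so multiplication by $\sigma_k$ commutes with $\partial_J$ here. It follows that $(\sigma_kr_J)_J=\partial_Jg_k=(e_k)_J$, and that $(\sigma_kr_J)_I=0$ whenever $I\not\supseteq J$. Replace $e_k$ by $e_k-\sigma_kr_J$ and continue. The sum of the $r_J$ is the required function.

(ii) Each $r_0\in\mathcal R$ defines the linear form $(P_k)_k\mapsto\sum_k\int P_k\sigma_kr_0$ on the finite-dimensional space $\mathcal P^{\Lambda_0}$. Suppose that $(P_k)_k$ is annihilated by all these forms. Taking for $r_0$ the derivative of a test function in a direction $b\in L$, we find that $\sum_k\sigma_k\,b\cdot\nabla P_k=0$ on an open set above each sector. The signs are linearly independent, so every polynomial $b\cdot\nabla P_k$ is zero. Thus each $P_k$ depends only on $n$, and $\sum_k\int P_ke_k=0$ by hypothesis.

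By linear algebra, some $r_0\in\mathcal R$ therefore makes every $e_k-\sigma_kr_0$ orthogonal to all of $\mathcal P$. Apply the procedure of (i) to these differences.

At each step, $g_k$ has compact support, by the choice of orthant. Integration by parts shows that $g_k$ is orthogonal to the polynomials in $x_J$ of degree at most $2-|J|$. In particular $\int g_k=0$, so the bracket in (3), and hence $r_J$, belongs to $\mathcal R$.

For $P\in\mathcal P$, the polynomial $\partial_JP$ has degree at most $2-|J|$. Integrating by parts, and then integrating first over $x_J$ in the coordinates $(x_J,x_{J'},n)$, gives $\int P\sigma_kr_J=0$. So orthogonality to $\mathcal P$ passes to the next step. Take $r=r_0+\sum_Jr_J$. □

### C.3. A density outside the slabs

For a basis $A$ and a density $\varphi$ on $\mathbb R^2$, let $\rho[A,\varphi]$ be the density under which $x_A$ and $n$ are independent, with densities $\beta$ and $\varphi$. Let $\varphi_0$ be the uniform density on the unit disc, and put
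$$
e_0=\rho[B,\varphi_0]-\rho[B,\psi],\qquad e_k=\sigma_k\big(\rho[B_k,\psi]-\rho[B,\psi]\big)\quad(k\in\Lambda).
$$
For $k\in\Lambda$, the function $e_k$ is orthogonal to every polynomial in $n$. By (G2), the members of $\mathcal P$ that depend only on $n$ are combinations of $1,n_1,n_2,n_1n_2$, and $e_0$ is orthogonal to these by symmetry. Let $r\in\mathcal R$ be given by Lemma 3(ii).

Let $Y$ be a random point of $L$ such that $Y_B$ has density $M_0$, and write $\overline\rho(x)=\mathbb E\rho(x-Y)$. Then $\mu=\overline{\rho[B,\varphi_0]}$. Define
$$
\nu_k=\overline{\rho[B_k,\psi]},\qquad \nu=\overline{\rho[B,\psi]}+\overline r\in\mathcal S .
$$
This averaging commutes with multiplication by $\sigma_k$ and preserves equality of marginals. Hence
$$
\nu_J=\mu_J,\qquad(\sigma_k\nu)_J=(\sigma_k\nu_k)_J\qquad(J\in\mathcal J,\ k\in\Lambda).\tag{4}
$$

Since $r\in\mathcal R$ and $\log M_0$ is $\delta$-Lipschitz in each variable,
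$$
|\overline r(y,n)|=\Big|\int r(y',n)\,[M_0(y-y')-M_0(y)]\,dy'\Big|\le C\delta M_0(y)\mathbf 1_K(n).
$$
On $N^{-1}(K)$ we have $\overline{\rho[B,\psi]}\ge cM_0(y)$. The constants $c,C>0$ do not depend on $\delta$. Fix $\delta$ with $C\delta\le c/2$. Then $\nu$ is nonnegative, vanishes on the slabs, and satisfies $\nu\asymp W$ on $N^{-1}(K)$.

### C.4. The density on the slabs

We use two classical facts.

- A smooth function $g(s,z)$ that is even in $s$ equals $\tilde g(s^2,z)$ with $\tilde g$ smooth [12]. Bounds on the derivatives of $\tilde g$ follow by iterating $\partial_1\tilde g(s^2,z)=\frac12\int_0^1\partial_s^2g(ts,z)\,dt$.
- A function that is smooth up to the boundary of a half-space has a smooth extension [13]. Each derivative of the extension is bounded by a constant times the derivatives of the function, up to the same order, on a bounded segment of the same normal line.

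Choose a positive $q\in\mathcal S$ equal to $\mu$ on $\Omega$, for example $M(y)$ times a suitable function of $n$. Fix $k\in\Lambda$, and use the coordinates $(x_{B_k},h_k)$ for $x_{\sim k}$. When $|h_k|<1$, the line in direction $k$ meets $\Omega$ in an interval. Its midpoint $m_k(x_{\sim k})$ is linear, and its half-length is $s=\sqrt{1-h_k^2}/\|v_k\|$.

Call a function of $x_{\sim k}$ *tame* if it is smooth on the closed slab with all derivatives $O(W)$, where $W$ is evaluated at the midpoint.

Let $G_k^-$ be the integral of $q$ along the line below $\Omega$, plus $\mu_{\sim k}/2$. Define $G_k^+$ in the same way above $\Omega$. Thus
$$
G_k^-=\frac12\Big(\int_{-\infty}^{m_k-s}q\,dx_k+\int_{-\infty}^{m_k+s}q\,dx_k\Big).
$$
The expressions for $G_k^\pm$ and for $\mu_{\sim k}/s$ are even in $s$. These functions are therefore tame, and $\mu_{\sim k}/s\asymp W$.

Let $\Gamma_k(x_{\sim k})$ be the conditional distribution function of $h_k$ given $x_{B_k}$ under $\mu$, evaluated at $x_{\sim k}$. The conditional density is $\sqrt{1-h_k^2}$ times a smooth factor that is bounded below and has bounded derivatives. Substituting $-1+t(1+h_k)$, $0\le t\le1$, for the variable of integration shows that, for $h_k\le1/2$, the function $\Gamma_k$ is $(1+h_k)^{3/2}$ times a factor of the same kind. The corresponding statement holds for $1-\Gamma_k$ at the other edge. Hence
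$$
\omega_k=\mu_{\sim k}\,[\Gamma_k(1-\Gamma_k)]^{-1/3}
$$
is tame, and $\omega_k\asymp W$.

For a large constant $C_1$, the functions $a_k^\pm=C_1\omega_k-G_k^\pm$ are tame, positive and $\asymp W$. Extend them in the variable $h_k$, and cut them off close enough to the slab. They are then nonnegative and smooth, supported in $|h_k|<2$, with all derivatives $O(W)$. Put
$$
p^0=q+\sum_{k\in\Lambda}\sum_\pm a_k^\pm(x_{\sim k})\,\beta(x_k-m_k\mp R)\in\mathcal S .
$$
By (G1), for large $R$ the terms with index $k$ vanish on $\Omega$ and on the other slabs. So $p^0>0$, and $p^0=\mu$ on $\Omega$. On each line in direction $k$ that meets $\Omega$, the masses above and below $\Omega$ both equal $C_1\omega_k-\mu_{\sim k}/2$.

Apply Lemma 3(i) to $e_k=-\sigma_kp^0$, $k\in\Lambda_0$, and call the result $r'$. For a large constant $C_2$,
$$
p=p^0+r'+C_2\nu\ \ge\ p^0>0.
$$
We have $p\in\mathcal S$, and $p=p^0$ on the slabs. By (4),
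$$
p_J=C_2\mu_J,\qquad(\sigma_kp)_J=C_2(\sigma_k\nu_k)_J\qquad(J\in\mathcal J,\ k\in\Lambda).\tag{5}
$$
The required probability density is $p/C_2$.

### C.5. The total indices vanish

Fix $j$, and let $k=\ell(j)$. Let $\zeta_i$, $i\ne j$, be the innovations of $\mu$ in the ordering $w^j$. For a prefix $V$, let $\Omega_V$ be the projection of $\Omega$ on the coordinates $V$. The map $(x_j,\zeta_{V\setminus\{j\}})$ is a bijection from $\Omega_V$ onto $\mathbb R\times(0,1)^{|V|-1}$. Call a function on $\Omega_V$ *invariant* if it does not depend on $x_j$ in these coordinates.

**Step 1: $\Gamma_k$ and $(\sigma_kp)_{U_j}/\mu_{U_j}$ are invariant.** Under $\nu_k$, the vector $n$ is symmetric and independent of $x_{B_k}$. By (5), the second function is thus zero whenever $U_j\subseteq B_k$. The following three situations cover all cases.

1. Suppose that $U_j=B_k$. Then $\Gamma_k$ equals $\zeta_i$ or $1-\zeta_i$, where $i$ is the next input.

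2. Suppose that $k$ is shared and $j\in B$. Let $b\in L$ have $b_j=1$ and its other $B$-coordinate zero. Under both $\mu$ and $\nu_k$, the input $X_j$ has density $M$ and is independent of $X-X_jb$. Hence the invariant functions are those unchanged by translation along $b$. Since $\sigma_k$ is such a function, so is $(\sigma_k\nu_k)_{U_j}/\mu_{U_j}$. The function $\Gamma_k$ depends only on $h_k$ in case (a), and only on the two inputs not moved by $b$ in case (b), so it is invariant too.

3. Otherwise we are in case (b), and $w^j$ is $(4,3,1,2)$ or, symmetrically, $(2,1,3,4)$. In the first instance, $U_j=\{4\}\subset B_2$. Since $X_1$ is independent of $(X_3,X_4)$ under $\mu$, the function $\Gamma_2$ equals $\zeta_3$ or $1-\zeta_3$.

**Step 2: $p_V/\mu_V$ is invariant for every prefix $V$.** On $\Omega_V$, this ratio equals $C_2$ if $V\subseteq U_j$. It equals $2C_1[\Gamma_k(1-\Gamma_k)]^{-1/3}$ if $V=[d]\setminus\{k\}$, and $1$ if $V=[d]$. The only other prefix is the pair in situation 3, for which the second formula remains valid after integrating out the next input.

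**Step 3: the innovations of $p$ are invariant on $\Omega$.** Let $V$ be a proper prefix and $i$ the next input. By Step 2, $p_{V\cup\{i\}}=a(\zeta_{V\setminus\{j\}},\zeta_i)\,\mu_{V\cup\{i\}}$ on $\Omega_{V\cup\{i\}}$, for some function $a$.

For $x_V\in\Omega_V$, the line in direction $i$ meets $\Omega_{V\cup\{i\}}$ in an interval. Let $A^+$ and $A^-$ be the integrals of $p_{V\cup\{i\}}$ above and below it. On that interval, the conditional distribution function under $p$ is
$$
F_{i|V}=\frac{\mu_V}{p_V}\Big[\frac{A^-}{\mu_V}+\int_0^{\zeta_i}a(\zeta_{V\setminus\{j\}},z)\,dz\Big].\tag{6}
$$
The function $(A^++A^-)/\mu_V=p_V/\mu_V-\int_0^1a\,dz$ is invariant.

The difference $A^+-A^-$ equals $\pm(\sigma_kp)_V$ if $V=U_j$. It is zero if $V=[d]\setminus\{k\}$, by C.4. For every other $V$ it is zero because the interval is the whole line. By Step 1, $A^-/\mu_V$ is invariant, and so is (6).

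Thus, on $\Omega$, the innovation vector $Z^{w^j}_{\sim j}$ of $p$ is a function of $\zeta$ alone. Every section $\Omega\cap\{x_j=t\}$ therefore has the same open image $D$ under this vector. The vector is injective on each hyperplane $\{x_j=t\}$, so
$$
\Omega=\{Z^{w^j}_{\sim j}\in D\}.
$$
By (1), $T_j=0$. □

## Appendix D. Proof of Theorem 2(i)

We use Doeblin's minorization argument (see [14, Chapter 16]). Increasing transformations of the margins leave the innovations unchanged, so we may assume that $X$ has density $c$. Constants depend only on $d$ and $\lambda$.

Every conditional density lies in $[1/C,C]$ and has first derivatives bounded by $C$. Hence $F_{i|V}\asymp x_i$, and $|\partial_aF_{i|V}|\le Cx_i$ for $a\in V$. The Jacobian matrix of $R_w$ at $x$ is therefore $D_w+O(\|x\|_\infty)$, where $D_w$ is a fixed diagonal matrix with entries in $[1/C,C]$.

Let $\Phi_j(t,x)$ be the point with $j$th coordinate $t$ and the same innovations $Z^{w^j}_{\sim j}$ as $x$. The preceding estimates give two properties.

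- For $i\ne j$, we have $\Phi_j(t,x)_i\le Cx_i$.
- If $t$ and $\|x\|_\infty$ are $O(\eta)$, the Jacobian matrix of $\Phi_j$ is within $O(\eta)$ of that of the map which simply replaces $x_j$ by $t$.

For $t\in[0,1]^d$, define the sweep $\Psi(t,x)$ by applying $\Phi_1(t_1,\cdot),\dots,\Phi_d(t_d,\cdot)$ in turn. The first property gives $\Psi(t,x)_i\le Ct_i$ for every $x$. If $x\in[0,C\eta]^d$ and $t\in[0,\eta]^d$, the second gives $D_t\Psi=I+O(\eta)$. Fix $\eta$ so that this error has operator norm at most $1/4$ for $\|\cdot\|_\infty$.

For such $x$, the map $t\mapsto\Psi(t,x)-t$ is a $1/4$-contraction that vanishes at $0$. If $z\in D=[\eta/4,3\eta/4]^d$, the map $t\mapsto z+t-\Psi(t,x)$ sends $[0,\eta]^d$ into itself and has a fixed point. So $\Psi(\cdot,x)$ is injective on $[0,\eta]^d$, its image contains $D$, and its Jacobian determinant is at most $(5/4)^d$.

Start from $X^0\sim c$, and perform two sweeps with independent uniform parameters. This gives points $X^0,\dots,X^{2d}$. With probability at least $\eta^d$, the first sweep ends in $[0,C\eta]^d$. Conditionally on $X^0$, the law of $X^{2d}$ thus dominates $\epsilon$ times the uniform law on $D$, where $\epsilon=(2\eta^2/5)^d$.

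Each step redraws $X_j$ and keeps $Z^{w^j}_{\sim j}$. It therefore preserves the density $c$, and for scalar $f$ its mean squared increment is $2\Sigma_j^{tot}$. Let $U$ be uniform on $D$ and independent of $X^0$. By the Cauchy–Schwarz inequality,
$$
\epsilon\,\Sigma\le\epsilon\,\mathbb E[(f(X^0)-f(U))^2]\le\mathbb E[(f(X^0)-f(X^{2d}))^2]\le8d\sum_j\Sigma_j^{tot}.
$$
Applying this to all linear combinations of the outputs gives the matrix inequality, with $\gamma=\epsilon/(8d)$. The trace and the Frobenius norm are monotone and subadditive on positive semi-definite matrices, which gives the bound for both types of indices. □
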